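# A Short Primal-Dual Proof for Capacitated Lot-Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carnes & Shmoys gave a primal-dual 2-approximation algorithm for single-item lot-sizing with time-dependent capacities, nonnegative ordering costs and nonnegative linear holding costs. We give a shorter proof of this result by simplifying the algorithm. Instead of assigning demand to orders, we keep track of the least inventory that a set of orders needs at the end of each period. One inequality about this quantity yields feasibility, complementary slackness for the holding costs, and the factor of 2. The algorithm uses $O(T^2)$ arithmetic operations for $T$ periods, and its dual solution also certifies the guarantee against the flow-cover relaxation of Carnes & Shmoys.

## 1 Introduction

For the minimum knapsack problem, the primal-dual method turns the valid inequalities of Carr, Fleischer, Leung & Phillips [4] into a 2-approximation algorithm whose analysis takes a few lines. Carnes & Shmoys [3] showed this, and as their main result they extended the guarantee to capacitated single-item lot-sizing, using considerably more machinery. We show that most of this machinery can be dropped.

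The result has two parts. A polynomial-time algorithm that solves no LP finds a solution of cost at most twice the optimum. It also finds a feasible dual solution to a flow-cover relaxation whose value is at least half of that cost. We prove both parts, for every feasible instance with nonnegative data. Our algorithm is a pared-down variant of Algorithm 3 of [3], and the two need not return the same solution. No lemma of [3] is assumed.

Van Hoesel & Wagelmans [12] gave an FPTAS for the problem, which Paul & Williamson [8] extended to facility location with Monge costs. These dynamic programs achieve a better ratio but give no bound relative to an LP. Cheung & Williamson [5] studied greedy algorithms for the single-demand case, and Peis, Verschae & Wierz [9] placed the knapsack algorithm in a general framework. Li [6] obtained a factor of 10 for multi-item lot-sizing by LP rounding. We know of no earlier simplification of the lot-sizing proof in [3].

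Let $r_k(A)$ be the least inventory at the end of period $k$ with which the orders in a set $A$ can meet all later demand. We use the inequalities

$$I_k+\sum_{s>k,\ s\notin A}\min\{u_s,\,r_k(A)\}\,y_s\ \ge\ r_k(A),$$

where $I_k$ is the inventory at the end of period $k$, $u_s$ is the capacity of order $s$, and $y_s$ indicates whether that order is placed. The algorithm raises the corresponding dual variables for decreasing $k$. It then revisits the pairs $(k,A)$ in reverse, and for each pair it deletes the latest order after $k$ and outside $A$ for as long as this leaves $r_k$ unchanged. When the deletions stop, the knapsack argument shows that the left-hand side above is at most $2r_k(A)$. A one-line recurrence for $r_k$ shows that subsequent deletions preserve this bound.

The proof in [3] defines its coefficients through an auxiliary transportation LP, and needs the diminishing marginal values of that LP for validity. It also needs an assignment procedure with an optimality proof, an induction showing that many dual constraints become tight together, and an argument that follows demand as it is reassigned among reserve sets of orders. Our coefficients are explicit, each order has one dual constraint, and there is no assignment to maintain or repair.

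Several ingredients are borrowed. The backward sweep, the use of a reverse clean-up and the special role of the latest order come from [3]. Describing solutions by their minimal inventories is classical; see Pochet & Wolsey [11]. Inequalities that combine entering inventory with a knapsack constraint go back to Pochet [10] and Marchand & Wolsey [7], and the truncated coefficients are those of [4], also used in [6]. Restoring a minimality property at each step of the unwinding follows Bertsimas & Teo [2] and Bar-Noy, Bar-Yehuda, Freund, Naor & Schieber [1]. Our contribution is the clean-up rule based on $r_k$ and its analysis in Lemma 4.

Section 2 isolates the knapsack argument. Section 3 gives the lot-sizing algorithm and proves its guarantee. Section 4 checks that the dual solution is also feasible for the dual LP of [3].

## 2 Minimum Knapsack

In the *minimum knapsack problem*, items with values $u_s\ge0$ must be chosen at least cost to cover a demand $D$. Write $u(P)=\sum_{s\in P}u_s$. The known analysis [3, 4] rests on two facts about truncating the values at $D$. We state them with an amount $I$ already in stock.

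**Lemma 1.** *Let $D,I\ge0$, let $P$ be a set of items, and put $W=I+\sum_{s\in P}\min\{u_s,D\}$.*

*(a) If $I+u(P)\ge D$, then $W\ge D$.*

*(b) If $I+u(P\setminus\{\ell\})\le D$ for some $\ell\in P$, then $W\le 2D$.*

*Proof.* For (a), either some term of the sum equals $D$, or $W=I+u(P)$. For (b), the term of $\ell$ is at most $D$, and so is the rest of $W$. □

## 3 Single-Item Lot-Sizing

An instance of the *single-item lot-sizing problem* has periods $F=\{1,\dots,T\}$. Period $t$ has a demand $d_t$ and offers an order of up to $u_t$ units at a fixed cost $f_t$. Each unit carried from period $t$ to period $t+1$ costs $h_t$. All data are nonnegative, and we assume that the instance is feasible. With $z_t$ denoting the amount ordered in period $t$, the problem is

$$\begin{aligned}
\mathrm{opt}_{LS}:=\min\ &\sum_{s=1}^{T}f_sy_s+\sum_{k=1}^{T-1}h_kI_k &&&&\text{(LS-IP)}\\
\text{s.t. }\ &I_t=I_{t-1}+z_t-d_t &&\forall t\in F\\
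&0\le z_t\le u_ty_t,\quad I_t\ge0,\quad y_t\in\{0,1\} &&\forall t\in F\\
&I_0=I_T=0.
\end{aligned}$$

Write $(k,t]=\{k+1,\dots,t\}$, and let $d(k,t]$ be the total demand of these periods. For $S\subseteq F$ and $0\le k\le T$, define

$$r_k(S):=\max_{k\le t\le T}\ \bigl\{\,d(k,t]-u(S\cap(k,t])\,\bigr\}.\tag{1}$$

The term $t=k$ is zero, so $r_k(S)\ge0$ and $r_T(S)=0$. The value $r_k(S)$ depends only on the orders after $k$, and removing an order cannot decrease it. Separating the zero term from the others gives

$$r_{t-1}(S)=\max\bigl\{0,\ r_t(S)+d_t-u(S\cap\{t\})\bigr\}\qquad\forall t\in F.\tag{2}$$

**Lemma 2.** *The orders in $S\cap(k,T]$ can meet the demands in $(k,T]$ only if $I_k\ge r_k(S)$. Starting from $I_k=r_k(S)$, they can do so with $I_t=r_t(S)$ for all $t\ge k$.*

*Proof.* The first claim holds because $0\le I_t\le I_k+u(S\cap(k,t])-d(k,t]$ for every $t\ge k$. For the second, take $z_t=r_t(S)+d_t-r_{t-1}(S)$. By (2) this equals $\min\{r_t(S)+d_t,\ u(S\cap\{t\})\}$, which lies between $0$ and the available capacity. □

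In particular $r_0(F)=0$, and every set $S$ with $r_0(S)=0$ gives a feasible solution with inventories $r_k(S)$.

For $0\le k<T$ and $A\subseteq F$, let $u_s(k,A):=\min\{u_s,r_k(A)\}$ if $s>k$ and $s\notin A$, and let $u_s(k,A):=0$ otherwise. Our relaxation is

$$\begin{aligned}
\min\ &\sum_{s=1}^{T}f_sy_s+\sum_{k=1}^{T-1}h_kI_k &&&&\text{(KC-P)}\\
\text{s.t. }\ &I_k+\sum_{s\in F}u_s(k,A)\,y_s\ge r_k(A)&&\forall\,0\le k<T,\ A\subseteq F\\
&y,I\ge0,\quad I_0=0.
\end{aligned}$$

**Lemma 3.** *If $(y,z,I)$ is feasible for* (LS-IP), *then $(y,I)$ is feasible for* (KC-P).

*Proof.* Let $S=\{s:y_s=1\}$ and $P=(S\setminus A)\cap(k,T]$. Lemma 2 and (1) give $I_k\ge r_k(S)\ge r_k(A)-u(P)$. Apply Lemma 1(a) with $D=r_k(A)$. □

Hence $\mathrm{opt}_{LS}$ is at least the value of any feasible solution to the dual,

$$\begin{aligned}
\max\ &\sum_{k,A}r_k(A)\,v(k,A)&&&&\text{(KC-D)}\\
\text{s.t. }\ &\sum_{A}v(k,A)\le h_k&&\forall\,1\le k<T&&(3)\\
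&\sum_{k,A}u_s(k,A)\,v(k,A)\le f_s&&\forall s\in F&&(4)\\
&v\ge0.
\end{aligned}$$

The algorithm works backwards in time and collects tight orders in a set $A$. It stays at $k$ until either $A$ needs no inventory there or the holding cost $h_k$ has been paid for. The clean-up then retraces these steps. We use the convention $\max\emptyset=0$.

**Algorithm 1:** Primal-Dual for Lot-Sizing by Minimal Inventories

```
v ← 0;  A ← ∅;  k ← T − 1
while k ≥ 0 do
    Record the pair (k, A)
    if r_k(A) = 0 then k ← k − 1
    else
        Increase v(k, A) as far as (3) and (4) allow
        if (4) is tight for some s ∉ A with s > k then A ← A ∪ {s}
        else k ← k − 1                           /* (3) is tight for k */
S ← A                                            /* clean-up */
for (k, A) ← last recorded pair to first recorded pair do
    while ℓ := max(S \ A) satisfies ℓ > k and r_k(S \ {ℓ}) = r_k(S) do
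        S ← S \ {ℓ}
return the orders S, the inventories I_k = r_k(S), and v
```

Each increase is finite. For $k\ge1$ it is limited by (3). For $k=0$, the inequality $r_0(A)>0=r_0(F)$ shows that some order outside $A$ has positive capacity, so the increase is stopped by (4) and an order is added. Every pass of the first loop enlarges $A$ or lowers $k$, so at most $2T$ pairs are recorded. The vector $v$ is always feasible and never decreases, so tight constraints stay tight.

**Lemma 4.** *For every recorded pair $(k,A)$, the final set $S$ satisfies*

$$r_k(S)+\sum_{s\in S}u_s(k,A)\ \le\ 2\,r_k(A).\tag{5}$$

*Proof.* First let $S$ be the current set at the moment when the clean-up finishes with $(k,A)$. Every pair $(k',A')$ handled so far has $A'\supseteq A$ and deleted only orders outside $A'$. Thus $A\subseteq S$.

Put $P=(S\setminus A)\cap(k,T]$. If $P$ is empty, the left-hand side of (5) equals $r_k(A)$. Otherwise the loop stopped at $\ell=\max P$, so $r_k(S\setminus\{\ell\})>r_k(S)$. Removing $\ell$ does not affect the terms of (1) with $t<\ell$, so the maximum defining $r_k(S\setminus\{\ell\})$ is attained at some $t\ge\ell$. Then $P\subseteq(k,t]$, and

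$$\begin{aligned}
r_k(S)<r_k(S\setminus\{\ell\})&=d(k,t]-u(A\cap(k,t])-u(P\setminus\{\ell\})\\
&\le r_k(A)-u(P\setminus\{\ell\}).
\end{aligned}$$

Lemma 1(b), with $I=r_k(S)$ and $D=r_k(A)$, now gives (5).

Every pair $(k',A')$ handled afterwards has $k'\ge k$. A deletion made for such a pair changes neither $r_{k'}(S)$ nor $S\cap(k,k']$, so by (2) it does not change $r_k(S)$. It cannot increase the sum in (5). Hence (5) still holds at the end. □

**Theorem 1.** *On every feasible instance with nonnegative data, Algorithm 1 uses $O(T^2)$ arithmetic operations and returns feasible solutions to* (LS-IP) *and* (KC-D) *such that*

$$\sum_{s\in S}f_s+\sum_{k=1}^{T-1}h_kI_k\ \le\ 2\sum_{k,A}r_k(A)\,v(k,A)\ \le\ 2\cdot\mathrm{opt}_{LS}.$$

*Proof.* When the first loop leaves $k$, either $k\ge1$ and (3) is tight for $k$, or $r_k(A)=0$. In the second case (5) forces $r_k(S)=0$. Therefore $r_0(S)=0$, so the solution is feasible, and (3) is tight whenever $r_k(S)>0$. Constraint (4) is tight for every $s\in S$. Substituting the tight constraints and applying (5) gives

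$$\begin{aligned}
\sum_{s\in S}f_s+\sum_{k=1}^{T-1}h_kr_k(S)&=\sum_{k,A}v(k,A)\Bigl[r_k(S)+\sum_{s\in S}u_s(k,A)\Bigr]\\
&\le2\sum_{k,A}r_k(A)\,v(k,A),
\end{aligned}$$

since $v$ is zero outside the recorded pairs. Lemma 3 and weak duality bound this by $2\cdot\mathrm{opt}_{LS}$.

The first loop makes at most $2T$ passes, and the clean-up makes at most $T$ successful tests and $2T$ unsuccessful ones. Each pass or test takes $O(T)$ operations, using (2) and the stored slacks of (3) and (4). For integer data, each increase multiplies the common denominator of $v$ and the slacks by at most $\max_s u_s$, so all numbers have polynomial length. □

## 4 Flow-Cover Inequalities

It remains to express the guarantee in terms of the relaxation of Carnes & Shmoys. They use variables $x_{st}$, for $s\le t$, giving the fraction of a demand $d_t$ that is served by order $s$, at a cost of $h_{st}=\sum_{k=s}^{t-1}h_k$ per unit. Serving the positive demands first-in, first-out puts our solution in this form. Its cost is unchanged, because $I_k=\sum_{s\le k<t}d_tx_{st}$.

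For $A,B\subseteq F$, let $d(A,B)$ be the least amount of the demand in $B$ that must go unserved when only the orders in $A$ are available. Let $\hat u_s(A,B)=d(A,B)-d(A\cup\{s\},B)$. The relaxation in [3] minimizes $\sum_sf_sy_s+\sum_{s\le t}h_{st}d_tx_{st}$ over $x,y\ge0$, subject to

$$\sum_{s\in F_1,\ t\in B,\ s\le t}d_tx_{st}+\sum_{s\in F_2}\hat u_s(A,B)\,y_s\ \ge\ d(A,B)$$

for every partition $(F_1,F_2,A)$ of $F$ and every $B\subseteq F$. With all sums ranging over such tuples $(F_1,F_2,A,B)$, their dual is

$$\begin{aligned}
\max\ &\sum d(A,B)\,w(F_1,F_2,A,B)&&&&\text{(LS-D)}\\
\text{s.t. }\ &\sum_{F_1\ni s,\ B\ni t}w(F_1,F_2,A,B)\le h_{st}&&\forall s\le t&&(6)\\
&\sum_{F_2\ni s}\hat u_s(A,B)\,w(F_1,F_2,A,B)\le f_s&&\forall s\in F&&(7)\\
&w\ge0.
\end{aligned}$$

**Theorem 2.** *Under the assumptions of Theorem 1, the vector $v$ is, after relabeling, a feasible solution to* (LS-D) *with the same objective value. Thus the solution of Algorithm 1 costs at most twice the optimum of the flow-cover relaxation.*

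*Proof.* For a recorded pair $(k,A)$, put $B=(k,T]$. An order joins $A$ only when it is later than the current $k$, so $A\subseteq B$. Set $w(F\setminus B,\,B\setminus A,\,A,\,B)=v(k,A)$, and let $w$ be zero on all other tuples.

A set of orders in $B$ can serve all but at most $q$ units of the demand in $B$ exactly when it can serve all of it with $q$ units of entering inventory. By Lemma 2, then, $d(A',B)=r_k(A')$ for every $A'\subseteq B$. So the objective values agree. For $s\in B\setminus A$, definition (1) gives

$$\hat u_s(A,B)=r_k(A)-r_k(A\cup\{s\})\le\min\{u_s,r_k(A)\}=u_s(k,A),$$

and so (7) follows from (4). The left-hand side of (6) is $\sum_{k=s}^{t-1}\sum_Av(k,A)$, which is at most $h_{st}$ by (3). The last claim follows from Theorem 1 and weak duality. □
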